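# Attenuation of Unreliability in Oscillator Networks: Sharp Bounds on Site Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Shea-Brown and Young observed numerically that unreliability produced in one module of an oscillator network reaches every site downstream, where it can be weakened but not erased. We determine how much it can be weakened, as measured by their *site entropy*. We use their pulse-coupled model in Stratonovich form, assume that every oscillator has its own independent white-noise stimulus, and take as given a module with a positive Lyapunov exponent. We prove that every site downstream has finite entropy. Suppose next that the module has no network input and feeds an acyclic network with bounded in-degrees, bounded couplings, and frequencies and amplitudes in a compact positive range. Then the entropy of a site is the logarithm of the largest product of couplings along a path to it, up to an error linear in depth. For a site fed only by such a module, with stimulus amplitude $\varepsilon\to\infty$, the entropy is asymptotic to an explicit negative multiple of $\varepsilon^{2/3}$, provided the pulse has no flat part. An example shows that if two oscillators share a stimulus, unreliability can be erased entirely.

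## Introduction

A driven network is reliable if its response is eventually determined by the stimulus alone. Lin, Shea-Brown and Young [1] traced failures of reliability to modules with positive Lyapunov exponents. They measured the effect on oscillator $i$ by the *site entropy* $H(i)\in[-\infty,0]$, the mean differential entropy of its phase across trials with the same stimulus. Their simulations indicated that unreliability reaches all sites downstream from such a module (Observation 3 of [1]). They also found that stimulating a downstream oscillator lowers its entropy, an effect they named *interference*. This paper asks how far such improvements in reliability can go.

Except in Sect. 6, every oscillator has an independent stimulus of positive, possibly very small, amplitude. The presence of a positive exponent is a hypothesis, as it is in Observation 3. Numerical evidence for positive exponents is given in [1, 2, 3].

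Our first result (Sect. 3) is that $H(i)>-\infty$ at every site in or downstream from an unreliable module. This holds for every connection graph, with no exceptional parameters.

The next two results concern an unreliable module with no network input, which we call the *source*. In Sect. 4 the source feeds an acyclic network with bounded in-degrees and uniformly controlled parameters, and we prove
$$H(i)=\max_{\text{paths from the source to } i}\ \sum_{\text{edges}}\log|\text{coupling}|\;+\;O(\text{depth of } i).$$
Thus parallel paths cannot be arranged to cancel the strongest one, beyond a constant factor per layer.

In Sect. 5 the source feeds one oscillator, of frequency $\omega$ and stimulus amplitude $\varepsilon\to\infty$. For pulses with no flat part we prove
$$H(i)\sim-\frac{6^{1/3}\sqrt\pi}{\Gamma(1/6)}\;\mathbb E\tau\;(\pi\omega\varepsilon)^{2/3},$$
where $\tau$ is the time since the oscillator last received a pulse. Sect. 6 shows that Observation 3 fails when a stimulus is shared.

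Regarding earlier work, Ledrappier and Young [4] proved that a positive exponent gives random SRB measures, and computed their dimension under nondegeneracy hypotheses. As noted in [1], projection theorems then suggest densities in almost every direction, but do not decide the matter for a given coordinate. A density can also have entropy $-\infty$. Bonetto, Kupiainen and Lebowitz [5] proved absolute continuity of single-site marginals for weakly coupled cat maps under a nondegeneracy condition. Lajoie, Lin and Shea-Brown [3] related single-cell entropy numerically to the orientation of unstable directions, and Lemma 3.1 below is an inequality of that kind. We know of no earlier rigorous bounds on site entropy in these networks. Borrowed techniques are credited where they are used.

## 1. Model and measure of reliability

### 1.1 The network

The phases $\theta_1,\dots,\theta_N\in S^1=\mathbb R/\mathbb Z$ satisfy the Stratonovich equations
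$$d\theta_i=\omega_i\,dt+z(\theta_i)\,(I_i\,dt+\varepsilon_i\circ dW_i),\qquad I_i=\sum_{j\ne i}a_{ji}\,g(\theta_j).\tag{1}$$
Here $z(\theta)=\frac1\pi\sin^2\pi\theta$. The pulse $g\ge0$ is smooth, has integral 1, and vanishes outside $(-b,b)$, with $b<1/4$.

**Standing assumption (Sects. 1–5):** *All $\omega_i$ and $\varepsilon_i$ are positive, and the Brownian motions $W_i$ are independent.*

If $a_{ji}\neq0$ we write $j\to i$ and call $j$ a *parent* of $i$. A *module* is a strongly connected component of this graph. Let $F_{t',t}$ be the stochastic flow. Its derivative is block triangular, with one diagonal block per module. A module is *unreliable* if its block has a positive top Lyapunov exponent. Such a module has at least two sites [1, Sect. 3].

For $\theta\ne0$, the variable $X=-\cot\pi\theta$ satisfies
$$dX=\big(\pi\omega(1+X^2)+I\big)\,dt+\varepsilon\,dW.\tag{2}$$
Tangent vectors evolve by
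$$v_i(t)=\Phi_i(t_0,t)v_i(t_0)+\int_{t_0}^t\Phi_i(t',t)\,z(\theta_i(t'))\,J_i(t')\,dt',\qquad J_i=\sum_j a_{ji}g'(\theta_j)v_j,\tag{3}$$
where $\Phi_i>0$ is the derivative of the flow of oscillator $i$ with its input held fixed. If $\theta_i$ avoids $0$ during $[t',t]$, then by (2)
$$\Phi_i(t',t)=\frac{z(\theta_i(t))}{z(\theta_i(t'))}\exp\Big(2\pi\omega_i\int_{t'}^tX_i\Big).\tag{4}$$

We fix a *quiet arc* $\mathcal Q=(\frac14,\frac34)=\{|X|<1\}$, on which $g=0$. We also fix an open *active arc* $\mathcal A$ on whose closure $z\,g'\ne0$.

We write $|v|$ for the maximum norm and $|v|_M=\max_{j\in M}|v_j|$. Positive constants $C,c$ may change from line to line.

### 1.2 Standard facts

**(F1) Flow bounds.** Let $L_k\ge1$ be the supremum over $t\in[k,k+1]$ of the $C^2$ norms of $F_{k,t}$ and its inverse. The $L_k$ are i.i.d. with all moments finite [6]. By Markov's inequality, a product of $n$ of them exceeds $e^{Cn}$ with probability at most $e^{-n}$.

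**(F2) Change of drift.** Suppose bounded adapted drifts are added to a bounded number of the $W_i$ for a bounded time. By Girsanov's theorem and Cauchy–Schwarz, the two expectations of any functional $0\le Z\le1$ satisfy $\mathbb EZ\le C(\mathbb E'Z)^{1/2}$, and vice versa.

**(F3) Steering.** Prescribe smooth paths in $(0,1)$ for some of the oscillators over a bounded time interval. Given the past up to one time unit before that interval, they all stay within a given tolerance of their paths with probability at least $q>0$. For uncoupled oscillators this follows from the support theorem and compactness, and (F2) gives the general case. The constant $q$ depends only on the paths, the tolerance, and bounds on $\omega^{\pm1},\varepsilon^{\pm1},|I|$ for the oscillators involved.

**(F4) Mixing.** Bracketing $z(\theta_i)\partial_i$ twice with the drift produces $\omega_iz'(\theta_i)\partial_i$ and $\omega_i^2z''(\theta_i)\partial_i$, modulo fields already obtained. So Hörmander's condition holds and transition densities are smooth. With (F3) this gives Doeblin's condition. There is a unique stationary measure $\mu$, it has a continuous density, and transition probabilities converge to it in total variation, uniformly in the initial state.

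### 1.3 Site entropy

Let $\Theta(t)$ be the stationary solution of (1). The sample measure $\mu_W=\lim_{T\to\infty}(F_{-T,0})_*\mu$ is the conditional law of $\Theta(0)$ given the stimuli. Denote its $i$th marginal by $\mu_{W,i}$. The site entropy of [1] is the conditional differential entropy
$$H(i)=h(\theta_i(0)\mid W)=-\,\mathbb E\int\log\frac{d\mu_{W,i}}{d\theta}\,d\mu_{W,i}.$$
It equals $-\infty$ unless $\mu_{W,i}$ almost surely has a density.

For upper bounds we use the maximum-entropy inequality for a real random variable:
$$h(Z)\le\tfrac1p\log\mathbb E|Z|^p+C.\tag{5}$$
Throughout, $p=1/12$.

## 2. One oscillator with a prescribed input

In this section the input $I(t)$ is nonrandom, continuous and bounded, and the oscillator starts from a nonrandom phase at time $-T$. Constants depend only on bounds for $|I|$, $\omega^{\pm1}$ and $\varepsilon^{\pm1}$. After conditioning, the results apply to any oscillator that lies on no cycle.

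### 2.1 Linear representation and contraction

Put $\hat x=(\cos\pi x,\sin\pi x)$. The flow $\phi_{t',t}$ of the oscillator is the action on lines of the propagator $G(t',t)\in SL_2(\mathbb R)$ of
$$d\Psi_1=-\Psi_2\big((\pi\omega+I)\,dt+\varepsilon\,dW\big),\qquad d\Psi_2=\pi\omega\,\Psi_1\,dt.$$
Set $R_x=\|G\|/|G\hat x|\ge1$, using Euclidean norms on $\mathbb R^2$. Since $\det G=1$,
$$\phi'(x)=R_x^2\|G\|^{-2},\qquad \operatorname{dist}(\phi x,\phi y)\le2R_xR_y\|G\|^{-2}\operatorname{dist}(x,y).\tag{6}$$
Write $R(t',t)$ for $R_x$ when $G=G(t',t)$ and $x=\theta(t')$.

Let $S_k$ be the supremum of $\|G(t',t)\|$ over $k\le t'\le t\le k+1$. The $S_k$ are independent with uniformly bounded moments, so their products obey the bound in (F1).

A solution $\tilde\theta$ with the same stimulus and initial phase, but with input $\tilde I$, satisfies the variation of constants formula
$$\tilde\theta(t)-\theta(t)=\int_{-T}^t\phi'_{t',t}(\tilde\theta(t'))\,z(\tilde\theta(t'))\,(\tilde I-I)(t')\,dt'.\tag{7}$$

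Finally, put $\nu=(\pi\omega\varepsilon)^{2/3}$ and replace $X$ by $\pi\omega X/\nu$ and $t$ by $\nu t$. Then (2) becomes the *standard oscillator*, with $\omega=1/\pi$, $\varepsilon=1$ and input
$$-1+\pi\omega\nu^{-2}(\pi\omega+I).\tag{8}$$

**Lemma 2.1.**

(a) *For $t\ge-T+1$ and every arc $V$, $\ \mathbb P(\theta(t)\in V)\le C|V|^{1/2}$.*

(b) *If $x$ satisfies the bound in (a) and is independent of $G$, then $\mathbb ER_x^{1/3}\le C$. Also $\mathbb E\sup R(t',t)^{1/4}\le C$, where $t'\le t$ range over two given intervals of length at most 1.*

(c) *$\mathbb E\|G(t',t)\|^{-1}\le Ce^{-c(t-t')}$.*

**Proof:** By (8), it suffices to prove (a) and (c) for the standard oscillator, with any fixed positive waiting time in (a). Part (a) follows from (F2) and the boundedness of the transition density for $I=0$.

For (b), let $x^*$ be the direction most contracted by $G$. Then $R_x\le1/|\sin\pi(x-x^*)|$, so $\mathbb P(R_x>y)\le Cy^{-1/2}$. Now let the two intervals be $[t_1,t_1+1]$ and $[t_2,t_2+1]$. If $t_2\ge t_1+1$, then $R(t',t)\le S_{t_1}^2S_{t_2}^2R(t_1+1,t_2)$, and Hölder's inequality applies. Otherwise use $R\le\|G\|^2$ on an interval of length at most 2.

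For (c) we use Furstenberg's unitary operators [7]; see [8] for their use with nonstationary products. The operator $U_\phi f=(f\circ\phi)\sqrt{\phi'}$ is unitary on $L^2(S^1)$, and $\langle U_\phi1,1\rangle\ge\|G\|^{-1}$. By independence, it is enough to show $\|\mathbb EU_\phi\|\le1-c$ for time-one maps.

First let $I=0$. The operator $\mathbb EU_\phi$ is compact, being the norm limit of the operators $\mathbb E[U_\phi;\|G\|\le n]$, which have bounded kernels. If its norm were 1, there would be unit vectors $f,f_1$ with $U_\phi f=f_1$ for all $\phi$ in the support of the law. This support is preserved by composition on the left with $X\mapsto X+1$, as one sees by adding drifts concentrated near the final time. So the probability measure $f^2d\theta$ would be invariant under a translation of the $X$-line, which is impossible.

Hence $\mathbb E\|U_\phi f-f_1\|^2\ge c$ for all unit $f,f_1$ when $I=0$. By (F2) the same holds for all inputs under consideration, with a smaller $c$. This is the required bound. $\square$

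**Lemma 2.2.** *Let $\theta,\tilde\theta$ have the same stimulus, inputs $I,\tilde I$, and arbitrary phases at an integer time $-T$. Then*
$$\mathbb E\sup_{[-1,0]}\operatorname{dist}(\theta,\tilde\theta)^p\le Ce^{-cT}+C\sum_{k=-T}^{-1}e^{-c|k|}\sup_{[k,k+1]}|I-\tilde I|^p.$$

**Proof:** For $-T\le k\le-2$ put $y_k=\tilde\theta(k+1)$ and $x_k=\phi_{k,k+1}(\tilde\theta(k))$, except that $x_{-T}=\theta(-T+1)$. Telescoping gives
$$\operatorname{dist}(\theta(-1),\tilde\theta(-1))\le\sum_k\operatorname{dist}(\phi_{k+1,-1}x_k,\ \phi_{k+1,-1}y_k).$$
By (7), $\operatorname{dist}(x_k,y_k)\le S_k^2\sup_{[k,k+1]}|I-\tilde I|$ for $k>-T$. Both points satisfy Lemma 2.1(a) and are independent of $G(k+1,-1)$. Take $p$th powers term by term, and apply (6), Hölder's inequality with four equal exponents, and Lemma 2.1(b),(c).

On $[-1,0]$, the distance is at most $S_{-1}^2$ times the sum of its value at $-1$ and $\sup_{[-1,0]}|I-\tilde I|$. $\square$

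### 2.2 Transmission of a perturbation

All our lower bounds rest on the next lemma. It says that the integral in (3) remains random after everything else that could cancel it has been fixed.

**Lemma 2.3.** *Let $J$ be nonrandom and continuous on $[0,1]$, let $\theta(0)$ be nonrandom, and put*
$$\Gamma=\int_0^1\Phi(t,1)\,z(\theta(t))\,J(t)\,dt.$$
*Let $\Gamma_0$ be any measurable function of $\theta(1)$ and $\Phi(0,1)$. Then for $\eta>0$,*
$$\mathbb P\big(\theta\in\mathcal Q\text{ on }[0,1],\ \ |\Gamma-\Gamma_0|<\eta\min|J|\big)\le C\eta^{1/2}.$$

**Proof:** We may assume that $J$ has one sign. On the event in question, (4) gives
$$\Gamma=z(\theta(1))\int_0^1\exp\Big(2\pi\omega\int_t^1X\Big)J(t)\,dt.$$
The drift in (2) is bounded on $\mathcal Q$. By (F2), it suffices to prove the bound $C\eta$ when $X-X(0)$ is $\varepsilon$ times a Brownian motion.

In that case write $X=X^\perp+\zeta\sin2\pi t$, with $\zeta$ Gaussian and independent of $X^\perp$, and fix $X^\perp$. Neither $X(1)$ nor $\int_0^1X$ depends on $\zeta$, so $\Gamma_0$ does not. The values of $\zeta$ for which $\sup|X|<1$ form an interval. Since $\int_t^1\sin2\pi t'\,dt'=-\frac1\pi\sin^2\pi t$ has one sign, $|\partial\Gamma/\partial\zeta|\ge c\min|J|$ on this interval. The claim follows because $\zeta$ has a bounded density. $\square$

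## 3. Sites downstream from an unreliable module

**Theorem 1.** *Under the standing assumption, suppose site $i$ belongs to an unreliable module or can be reached from one. Then $\mu_{W,i}$ almost surely has a density, and $H(i)>-\infty$.*

If instead all modules from which $i$ can be reached have negative exponents, then $\mu_{W,i}$ has finite support [9] and $H(i)=-\infty$.

### 3.1 Entropy from tangent vectors

Fix a module $M$ and the coordinate vector $e$ of one of its sites. For an integer $T$, let $v(t)$ solve (3) along $\Theta$ on $[-T,0]$, with $v(-T)$ a positive multiple of $e$, normalized by $|v(0)|_M=1$. Let $\Theta+u^s$ be the solution of (1), lifted to $\mathbb R^N$, with the same stimuli and $u^s(-T)=sv(-T)$.

These objects depend on $T$. For events, and for variables $Y\in[0,\infty]$, put
$$\overline{\mathbb P}=\limsup_{T\to\infty}\mathbb P,\qquad \overline{\mathbb E}Y=\sup_m\ \limsup_{T\to\infty}\ \mathbb E\min(Y,m).$$
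Then $\overline{\mathbb E}$ is subadditive, ignores events of vanishing probability, and satisfies $\overline{\mathbb E}Y\le\int_0^\infty\overline{\mathbb P}(Y>y)\,dy$.

**Lemma 3.1.** *Suppose $|v(-T)|\to0$ in probability. Let $s_0\in[0,1]$ be a measurable function of $\Theta(-T)$ and the stimuli on $[-T,0]$, such that $u_i^s(0)\notin\mathbb Z$ for $0<s<s_0$. Then*
$$H(i)\ge-\log3-\overline{\mathbb E}\log^+\frac1{s_0|v_i(0)|}.$$

**Proof:** Let $\psi$ be the density of $\mu$, and choose $r_0$ so that $\psi$ varies by at most 1 over distance $r_0$. Put $r=s_0|v(-T)|$. We may reset $s_0$ to $0$ when $r>r_0$, since this event has vanishing probability.

Fix the stimuli on $[-T,0]$, and regard $r$ and $f=\theta_i(0)$ as functions of $x=\Theta(-T)$. Then $\xi:=s_0|v_i(0)|$ equals $r|\partial_ef|$. On a circle parallel to $e$, the arcs $[x,x+r(x)e)$ with $x\in f^{-1}(y)$ are disjoint. Hence
$$\sum_{x\in f^{-1}(y)}r(x)\psi(x)\le1+\int_{\rm circle}\psi.$$
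Changing variables on each circle and integrating over circles gives
$$\int\xi\,\varphi(f)\,d\mu\le2\int_{S^1}\varphi\qquad\text{for all }\varphi\ge0.$$

Divide $S^1$ into $m$ equal arcs, and let $\varphi\le m$ be the histogram density of $f_*\mu$. Pointwise,
$$\log\varphi(f)\le\min\big(\log^+(1/\xi),\ \log m\big)+\log\big(1+\xi\varphi(f)\big).$$
By Jensen's inequality the last term has mean at most $\log3$. As $T\to\infty$, the histogram converges to that of $\mu_{W,i}$ by martingale convergence. So the mean entropy of the latter histogram satisfies the asserted bound. As $m\to\infty$ through powers of 2, this mean entropy decreases to $H(i)$. $\square$

### 3.2 Absence of cancellation

In the rest of Sect. 3, constants may depend on the network. Let $M$ have at least two sites, and let $B\supset M$ be the set of sites reachable from it.

A *stage for $j$* is an event lasting three time units. During it, $\theta_j$ stays in a fixed arc that contains $\mathcal Q\cup\mathcal A$ and is bounded away from $0$, and $\theta_j\in\mathcal A$ throughout the middle unit. All other oscillators stay in $\mathcal Q$. A *sweep* consists of consecutive stages for $j=1,\dots,N$, repeated $N$ times. By (F3), an interval of length $y$ contains a sweep starting at an integer time, except with probability $Ce^{-cy}$.

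**Lemma 3.2.** *Let $P$ be the derivative of the flow over a given interval of length $3N^2$. Let the vector $w$ be determined before this interval. Let the covector $\ell$ be a function of the state at its end and of later stimuli. Then*
$$\mathbb P\big(\text{the interval is a sweep},\ \ |\ell Pw|<\eta\,|\ell|_B|w|_M\big)\le C\eta^{c}.$$

**Proof:** By (3), the derivative over a stage for $j$ is diagonal apart from the entries $(k,j)$ with $j\to k$. By (4), all entries are bounded and the diagonal ones are bounded below. Regard the off-diagonal entries of all stages as variables, say $n$ in number. Then $\ell Pw$ is a polynomial that is affine in each variable.

Each nonconstant monomial determines a unique sequence of indices in the matrix product. For $j\in M$ and $k\in B$, there is a walk from $j$ to $k$ with between 1 and $N$ edges, and it can be traversed using one edge per round. Its monomial has a coefficient of size at least $c|\ell_k||w_j|$. So the largest coefficient is at least $c|\ell|_B|w|_M$.

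Take one variable $\xi$, the entry $(k,j)$ of some stage. Consider $Q=Q_0+\xi Q_1$, where $Q_0,Q_1$ are functions of $\ell$, $w$ and the other entries. Condition on the initial state and on all stimuli except that of $k$ during the middle unit of this stage. On a sweep, oscillator $k$ emits nothing during that unit, so its input there is fixed by the conditioning. Its stimulus during that unit affects $Q_0$, $Q_1$ and the contributions to $\xi$ from the first and third units only through its final phase and the factor $\Phi_k$ over the unit. The remaining contribution to $\xi$ is the integral $\Gamma$ of Lemma 2.3, with $\min|J|\ge c$, times the factor $\Phi_k\ge c$ of the third unit.

By Lemma 2.3, $|Q|\ge\eta|Q_1|$ on a sweep, except with probability $C\eta^{1/2}$. As $\xi$ is bounded, this implies $|Q|\ge c\eta\max(|Q_0|,|Q_1|)$ for $\eta\le1$.

Now eliminate the variables one at a time, using this estimate at most $2^n$ times. Except with probability $C\eta^{1/2}$, the value $|\ell Pw|$ is at least $(c\eta)^n$ times the largest coefficient. Renaming $\eta$ finishes the proof. $\square$

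### 3.3 Growth of perturbations and proof of Theorem 1

**Proposition 3.3.** *Suppose $M$ has top exponent $\lambda>0$ and no other module in $B$ is unreliable.*

(a) *There are $\gamma\in(0,1]$ and a random $K\ge1$, with $\sup_T\mathbb EK^{c}<\infty$, such that for $-T\le t\le0$ and $|s|\le1/K$,*
$$|v(t)|\le Ke^{\gamma t},\qquad|u^s(t)-sv(t)|\le Ks^2e^{\gamma t}.\tag{9}$$

(b) *For $y\ge1$, $t\in[-y,0]$, and any covector $\ell$ that is a function of $\Theta(t)$,*
$$\overline{\mathbb P}\big(|\ell\,v(t)|<e^{-Cy}|\ell|_B\big)\le Ce^{-cy}.$$

**Proof:** Both $v$ and $u^s$ vanish outside $B$. For $S=M$, $B$ or $B\setminus M$, let $A^S_{k,l}$ be the $S\times S$ block of $DF_{k,l}$. Each is a cocycle, and the $M$-component of $v$ evolves by $A^M$. By triangularity, their top exponents are $\lambda$, $\lambda$, and at most $0$, respectively.

*Step 1: uniform growth.* By Kingman's theorem and (F4), $\frac1n\log\|A^S_{0,n}\|$ converges to the top exponent in probability, uniformly in the initial state.

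Let $w\in\mathbb R^M$ be a unit vector. With probability close to 1, a sweep occurs within a bounded time. Apply Lemma 3.2 to each possible position of this sweep, with $\ell$ the largest row of $A^M$ from the end of the sweep to time $n$. It follows that $\log\|A^M_{0,n}\|-\log|A^M_{0,n}w|$ is tight, uniformly in $n$, $w$ and the initial state. Thus $\frac1n\log|A^M_{0,n}w|\to\lambda$ uniformly in probability. All these normalized logarithms are bounded in $L^2$ by (F1), so their means converge uniformly too.

*Step 2: small moments.* This step is standard for random flows; see e.g. [10]. Put $\delta=\lambda/10$. Choose a large $n$ and then a small $p_0>0$. Apply $e^y\le1+y+y^2e^{|y|}$ over $n$ time units, and iterate using the Markov property. For integers $-T\le k\le l\le0$ this gives
$$\mathbb E\|A^B_{k,l}\|^{p_0}\le Ce^{p_0(\lambda+\delta/2)(l-k)},\qquad \mathbb E\|A^{B\setminus M}_{k,l}\|^{p_0}\le Ce^{p_0\delta(l-k)/2},\qquad \mathbb E|v(k)|_M^{p_0}\le Ce^{-p_0(\lambda-\delta/2)|k|}.$$
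Summing over $k$ and $l$, we obtain $K_0\ge1$ with bounded $p_0$th moment such that, with $\Lambda_k=K_0e^{\delta|k|}$,
$$L_k\le\Lambda_k\ \ (k<0),\qquad\|A^B_{k,l}\|\le\Lambda_ke^{\lambda(l-k)},\qquad\|A^{B\setminus M}_{k,l}\|\le\Lambda_k,\qquad|v(k)|_M\le\Lambda_ke^{-\lambda|k|}.$$

*Step 3: linearization.* We have $|v(l)|_{B\setminus M}\le\sum_{k<l}\|A^{B\setminus M}_{k+1,l}\|L_k|v(k)|_M$. Hence $|v(l)|\le C_1\Lambda_l^3e^{-\lambda|l|}$ for some $C_1\ge1$.

Suppose $|u^s(k)|\le2C_1|s|\Lambda_k^3e^{-\lambda|k|}$ for all $k<l$. Taylor's theorem gives
$$|u^s(l)-sv(l)|\le\sum_{k<l}\|A^B_{k+1,l}\|L_k|u^s(k)|^2\le4C_1^2s^2e^{-\lambda|l|}\sum_k\Lambda_k^8e^{-\lambda|k|}\le C_2K_0^8s^2e^{-\lambda|l|}.$$
For $|s|\le1/(C_2K_0^8)$ this closes the induction. One more application of $L_l$ covers noninteger times. We obtain (9) with $K=CK_0^9$ and $\gamma=\min(1,\lambda/2)$.

*Step 4: proof of (b).* Let $T$ be large. Outside an event of probability $Ce^{-cy}$, the following hold.

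- There is a sweep $[t_0,t_1]\subset[t-y,t]$.
- The product of the $L_k$ over $[-2y-1,0]$ is at most $e^{Cy}$.
- The exceptional event of Lemma 3.2, with $\eta=e^{-y}$, vector $v(t_0)$ and covector $\ell\,DF_{t_1,t}$, occurs for no position of the sweep.

The lemma is homogeneous in $w$, so the normalization of $v$ does no harm. The second condition gives $|v(t_0)|_M\ge e^{-Cy}$ and $|\ell\,DF_{t_1,t}|_B\ge e^{-Cy}|\ell|_B$. Part (b) follows. $\square$

**Proof of Theorem 1:** Discard the sites from which $i$ cannot be reached; this does not change $\mu_{W,i}$. Choose an unreliable module $M$ with no other unreliable module downstream from it. Then $i\in B$.

Put $s_0=|v_i(0)|/(2K^2)\le1/(2K)$. By (9), $0<|u_i^s(0)|<1$ for $0<s<s_0$, and $|v(-T)|\to0$ in probability. Lemma 3.1 gives
$$H(i)\ge-\log6-2\,\overline{\mathbb E}\log K-2\,\overline{\mathbb E}\log^+(1/|v_i(0)|).$$
This is finite by Proposition 3.3. $\square$

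## 4. Attenuation by acyclic networks

Fix a strongly connected network with positive top exponent, the *source*. Attach finitely many further oscillators, called *relays*, with no cycles among them and no edges back to the source. Assume that for some $A\ge1$, every relay $i$ has at most $A$ parents and satisfies
$$\omega_i,\varepsilon_i\in[1/A,A],\qquad|a_{ji}|\le A.$$

Consider the paths that start at a source site and pass through relays only, ending at $i$. Let $d(i)$ be the largest number of edges on such a path. Let $\alpha(i)$ be the largest product of the $|a_{jk}|$ along such a path. Set $\alpha=1$ and $d=0$ on the source, and $\alpha=0$ at relays that it does not reach.

**Theorem 2.** *Under the standing assumption, there is a constant $C$, depending only on the source, $g$ and $A$, such that for every such network and every relay $i$ reachable from the source,*
$$|H(i)-\log\alpha(i)|\le C\,d(i).$$

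In particular, if the nonzero couplings are bounded below in size, entropy can fall at most linearly with depth. A chain with a sufficiently small fixed coupling does achieve a linear fall.

From now on, Proposition 3.3 is applied to the source alone, with $M=B$. We write $d=d(i)$.

### 4.1 The upper bound

Run two trials with the same stimuli, from independent states of law $\mu$ at time $-T$. Let
$$D_j=\limsup_{T\to\infty}\ \mathbb E\sup_{[-1,0]}\operatorname{dist}(\theta_j,\tilde\theta_j)^p\le1.$$
The value is the same for every interval $[k,k+1]$. The inputs of a relay do not depend on its own stimulus, so Lemma 2.2 gives
$$D_j\le C\sum_{j'}|a_{j'j}|^pD_{j'}.$$
This is a fractional moment recursion in the manner of [11], and it yields $D_i\le C^d\alpha(i)^p$.

Let $Z$ be the signed distance between two independent samples from $\mu_{W,i}$. Then $\mathbb E|Z|^p\le D_i$. Also $H(i)\le h(Z)$, because $H(i)$ is the entropy of $Z$ given $W$ and one of the samples. By (5), $H(i)\le\log\alpha(i)+Cd$.

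### 4.2 Range of the linear approximation

**Lemma 4.1.** *Suppose (9) holds at the source sites. Then there is $K'\ge K$ with*
$$\mathbb E\log K'\le2\,\mathbb E\log K+Cd\log(2/\gamma)$$
*such that for $|s|\le1/K'$ and $-T\le t\le0$,*
$$|u_i^s(t)|<1,\qquad|v_i(t)|\le K'\alpha(i),\qquad|u_i^s(t)-sv_i(t)|\le K'\alpha(i)s^2.$$
*Here $C$ depends only on $A$ and $g$. The statement remains true if constants bounded by $A$ are added to the inputs of the relays.*

**Proof:** Replacing $s$ by $Ks$ and $v$ by $v/K$, we may assume $K=1$, at the cost of a factor $K^2$ in $K'$. Put $U_j(t)=2e^{\gamma t}$ on the source. On relays define, with a large constant $C_1$,
$$U_j(t)=C_1\int_{-T}^tR_j(t',t)^3\sum_{j'}|a_{j'j}|\,U_{j'}(t')\,dt'.$$
Let $U_j^k$ be the supremum of $U_j$ on $[k,k+1]$. Condition on the initial state and the stimuli upstream of $j$. Lemma 2.1(b) then gives
$$\mathbb E(U_j^l)^p\le C\sum_{k\le l}\sum_{j'}|a_{j'j}|^p\,\mathbb E(U^k_{j'})^p.$$
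By induction, $\mathbb E(U_j^l)^p\le C(C/\gamma)^{d(j)}\alpha(j)^pe^{p\gamma l}$.

At most $(A+1)^d$ relays lie on paths from the source to $i$, and each has $\alpha(j)\le A^d$. With the maximum taken over these relays, put
$$K_*=2+\max_j\ \sup_{t'\le t\le0}U_j(t')R_j(t',t)+\sup_t\frac{U_i(t)}{\alpha(i)}.$$
Summing over unit intervals and using Cauchy–Schwarz, we get $\mathbb EK_*^{p/2}\le(2/\gamma)^{Cd}$.

We claim that for $|s|<1/(2\pi K_*)$, each of these relays satisfies
$$|u_j^s|\le|s|U_j,\qquad|u_j^s-sv_j|\le(2d(j)+1)K_*s^2U_j.\tag{10}$$
This holds on the source, and trivially at relays it does not reach. Assume it for the parents of $j$, and express $u_j^s$ by (7).

Suppose $|u_j^s(t')|R_j(t',t)\le1/(2\pi)$. Then replacing $x=\theta_j(t')$ by $x+u_j^s(t')$ changes $|G\hat x|$ by a relative amount at most $\pi|u_j^s|R_j\le\frac12$. By (6), the kernel $\phi'z$ in (7) is then at most $4R_j^2$. It differs from the kernel in (3) by at most $CR_j^3|u_j^s|$.

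The change in input is at most $C\sum_{j'}|a_{j'j}||u^s_{j'}|$. It differs from $sJ_j$ by at most
$$C\sum_{j'}|a_{j'j}|\big(|u^s_{j'}-sv_{j'}|+|u^s_{j'}|^2\big).$$
For large $C_1$, these estimates give (10) up to the first time $t'$ at which $|u_j^s(t')|\sup_tR_j(t',t)=1/(2\pi)$. By the first bound in (10) and the definition of $K_*$, no such time exists. This proves the claim.

Letting $s\to0$ in (10) gives $|v_i|\le U_i$. So $K'=7(2d+1)K_*^2$ works, and Jensen's inequality bounds $\mathbb E\log K'$. $\square$

### 4.3 The lower bound

Let $j$ be a relay and $t'+1\le t$. Condition on the initial state and on all stimuli except that of $j$ on $[t',t'+1]$. This fixes $I_j$ and $J_j$ at all times. By (3), $v_j(t)=\Phi_j(t'+1,t)(\Gamma-\Gamma_0)$, with $\Gamma,\Gamma_0$ as in Lemma 2.3. Hence
$$\mathbb P\Big(\theta_j\in\mathcal Q\text{ on }[t',t'+1],\ \ |v_j(t)|<\eta\,\Phi_j(t'+1,t)\min_{[t',t'+1]}|J_j|\Big)\le C\eta^{1/2}.\tag{11}$$
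This also holds conditionally on the source.

Choose a path $j_0\to\dots\to j_n=i$ attaining $\alpha(i)$, with couplings $a_1,\dots,a_n$. Thus $n\le d$. For an even integer $t\le-2$, say that edge $k$ *transmits at $t$* if, throughout $[t,t+1]$:

- oscillator $j_{k-1}$ stays in $\mathcal A$;
- oscillator $j_k$, its other parents, and all parents of $j_{k-1}$ stay in $\mathcal Q$.

By (3) and (4), on that interval we then have
$$|J_{j_k}|\ge c\,|a_k|\,|v_{j_{k-1}}(t)|.\tag{12}$$

By (F3), transmission has probability at least $q$ given the past up to $t-1$, with $q$ independent of the relay network. Using auxiliary coin tosses, we *accept* transmissions so that the conditional probability of an accepted transmission is exactly $q$. Let $\mathcal F_t$ denote the past up to time $t$, including the tosses for completed intervals.

For even $t\le0$, let $t'<t$ be the last time after $-T$ at which edge $k$ has an accepted transmission. Let $Y_k(t)\ge0$ be the least number with
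$$|v_{j_k}(t)|\ge e^{-Y_k(t)}|a_k|\,|v_{j_{k-1}}(t')|,$$
and put $Y_k(t)=0$ if there is no such $t'$. This variable does not depend on the normalization of $v$, so it is $\mathcal F_t$-measurable.

When $t'$ exists, the following hold outside an event of probability $Ce^{-cy}$. First, $t-t'\le y$. Second, $\Phi_{j_k}(t'+1,t)\ge e^{-Cy}$. Third, the event in (11) with $\eta=e^{-y}$ occurs at no integer time in $[t-y,t-1]$. By (12), these imply $Y_k(t)\le Cy$ for $y\ge1$. Therefore $\mathbb EY_k(t)\le C$.

Now work backward along the path. Put $\sigma_n=0$, and let $\sigma_{k-1}$ be the last accepted time for edge $k$ before $\sigma_k$. All these times exist with probability tending to 1 as $T\to\infty$.

Specifying $\sigma_{n-1},\dots,\sigma_k=t$ prescribes the outcome for exactly one edge in each of the blocks $[t-1,t+1],[t+1,t+3],\dots,[-3,-1]$. Its probability is therefore a product of factors $q$ and $1-q$. Its probability given $\mathcal F_t$ is at most the same product with the first factor $q$ omitted. Summing, we find
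$$\mathbb P(\sigma_k=t\mid\mathcal F_t)\le q^{-1}\,\mathbb P(\sigma_k=t),$$
and so $\overline{\mathbb E}\,Y_k(\sigma_k)\le C/q$.

The same product formula shows that the limiting law of $|\sigma_0|$ has mean $2n/q$. Proposition 3.3(b), applied at all integer times in $[-y,0]$, gives
$$\overline{\mathbb P}\big(|v_{j_0}(\sigma_0)|<e^{-Cy}\big)\le\overline{\mathbb P}(|\sigma_0|>y)+Ce^{-cy}.$$
Integrating in $y$ and multiplying the bounds along the path, we conclude that
$$\overline{\mathbb E}\log^+\big(\alpha(i)/|v_i(0)|\big)\le Cd.\tag{13}$$

Finally put $s_0=|v_i(0)|/(K'^2\alpha(i))\le1/K'$. By Lemma 4.1, $0<|u_i^s(0)|<1$ for $0<s<s_0$. Moreover,
$$\frac1{s_0|v_i(0)|}=\frac{K'^2}{\alpha(i)}\Big(\frac{\alpha(i)}{|v_i(0)|}\Big)^2.$$
Since $\alpha(i)\le A^d$, Lemma 3.1, Lemma 4.1 and (13) give $H(i)\ge\log\alpha(i)-Cd$. This completes the proof of Theorem 2. $\square$

## 5. Interference by a strong stimulus

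We now attach to the source a single relay $i$ with at least one parent. We fix its frequency $\omega$ and its couplings, and let its amplitude $\varepsilon$ grow. Define
$$\tau=\inf\{t\ge0:\ \theta_j(-t)\in(-b,b)\text{ for some parent }j\text{ of }i\}.$$
This variable depends only on the source trajectory. By (F3), $0<\mathbb E\tau<\infty$.

**Theorem 3.** *In this setting, and under the standing assumption, suppose $g$ is not constant on any subinterval of $(-b,b)$. Then*
$$\lim_{\varepsilon\to\infty}\frac{H(i)}{(\pi\omega\varepsilon)^{2/3}}=-\kappa\,\mathbb E\tau,\qquad\kappa=\frac{6^{1/3}\sqrt\pi}{\Gamma(1/6)}\approx0.5786.$$

The limit involves neither the size of the source's exponent nor the strengths of the couplings into $i$.

### 5.1 Contraction between pulses

We pass to the standard oscillator (8), whose input is bounded uniformly as $\nu=(\pi\omega\varepsilon)^{2/3}\to\infty$. The change of phase variable has derivative between $c/\nu$ and $C\nu$. It changes $H(i)$ and $\log|v_i|$ by $O(\log\nu)$, which is negligible. Quantities belonging to the relay are written in rescaled time, and $\tau$ in the original time.

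Let $G^0$ and $\phi^0$ describe the relay with no network input. Then $G^0$ is the propagator of
$$d\Psi_1=-\Psi_2\big((\pi\omega/\nu)^2dt+dW\big),\qquad d\Psi_2=\Psi_1\,dt.$$
Without the drift term, this is the white-noise Schrödinger equation at zero energy. Its top Lyapunov exponent is known [12, 13] to be
$$\frac{\int_0^\infty y^{1/2}e^{-y^3/6}\,dy}{2\int_0^\infty y^{-1/2}e^{-y^3/6}\,dy}=\frac\kappa2.$$

Over a time $O(\nu)$, the drift has squared Cameron–Martin norm $O(\nu^{-3})$. It therefore changes the law by $o(1)$ in total variation. Also, $\frac1n\log\|G^0(-n,0)\|$ is bounded in $L^2$. Let $\tau'\ge0$ be integrable, and let $n=\nu\tau'+O(1)$, with both determined by the source. Conditioning on the source and using dominated convergence, we get
$$\mathbb E\log\|G^0(-n,0)\|^2=(\kappa\,\mathbb E\tau'+o(1))\,\nu.\tag{14}$$

### 5.2 The upper bound

Let $n=\lfloor\nu\tau\rfloor$, so that $\theta_i(0)=\phi^0_{-n,0}(\theta_i(-n))$. Put $\Lambda=\|G^0(-n+1,0)\|^2$, with $\Lambda=1$ if $n=0$. Let $Z$ be $\Lambda$ times the signed distance from $\phi^0_{-n,0}(0)$ to $\theta_i(0)$. Given $n\ge1$, both trajectories satisfy Lemma 2.1(a) at time $-n+1$. By (6) and Lemma 2.1(b), $\mathbb E|Z|^p\le C$.

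Conditioning on $n$ lowers the entropy by at most the Shannon entropy of $n$. This is at most $1+\log(1+\mathbb En)=O(\log\nu)$. Both $\Lambda$ and $\phi^0_{-n,0}(0)$ are functions of $W$ and $n$. Hence, by (5) and (14),
$$H(i)\le h(Z)-\mathbb E\log\Lambda+O(\log\nu)\le-(\kappa\,\mathbb E\tau+o(1))\,\nu.$$

### 5.3 The lower bound

For small $\rho>0$, define $\tau_\rho$ like $\tau$, with $[-b-\rho,b+\rho]$ in place of $(-b,b)$. The noise is nondegenerate at $\pm b$. So a parent that hits $[-b,b]$, for the first time after a given rational time, enters $(-b,b)$ immediately. It follows that $\tau_\rho\uparrow\tau$ almost surely as $\rho\downarrow0$.

Put $n=\lfloor\nu\tau_\rho\rfloor$. In rescaled time, (9) holds with rate $\gamma/\nu$, and the rescaled couplings are at most 1 for large $\nu$. Lemma 4.1 gives $K'$ with $\overline{\mathbb E}\log K'=O(\log\nu)$. Put
$$s_0=\rho\,|v_i(-n)|/(2K'^2),$$
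or $s_0=0$ on the negligible event $\tau_\rho\ge T$.

For $0<s<s_0$ we have $0<|u_i^s(-n)|<1$, and the source is displaced by less than $\rho$. So the relay receives no pulse after time $-n$ in either trial. The two phases are then moved by the same diffeomorphism, and $u_i^s(0)\notin\mathbb Z$. Also $|v_i(0)|\ge\|G^0(-n,0)\|^{-2}|v_i(-n)|$. Lemma 3.1 and (14) give
$$\frac{H(i)}\nu\ge-\kappa\,\mathbb E\tau-2\,\overline{\mathbb E}Y-o(1),\qquad Y=\frac1\nu\log^+\frac1{|v_i(-n)|}.\tag{15}$$

It remains to show that $\overline{\mathbb E}Y$ is small. Let $J=\sum_ja_{ji}g'(\theta_j)v_j$, whose rescaled version is $\pi\omega\nu^{-2}J$. Any rescaled interval on which $J\ne0$ ends by time $-n$. We may therefore apply (11) to it, conditionally on the source, with $t=-n$.

*Uniform tails.* Fix a parent $j$. For each even original time $t$, consider the following event. During $[t,t+1]$, site $j$ stays in $\mathcal A$ and the other source sites stay in $\mathcal Q$. The standard relay stays in $\mathcal Q$ during a prescribed rescaled unit interval inside $[t,t+1]$. Applying (F3) to the source and then to the relay, this event has probability at least $c$ given the past up to $t-1$, uniformly in large $\nu$.

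So for $y\ge1$, the following hold outside an event of $\overline{\mathbb P}$-probability $Ce^{-cy}$.

- One such event occurs in the original time interval $[-y,0]$.
- On it $|J|\ge e^{-Cy}$, by (12) and Proposition 3.3(b).
- The product of the $S_k$ over $[-\nu y,0]$ is at most $e^{C\nu y}$.
- The event in (11), with $\eta=e^{-y}$, occurs for none of the prescribed intervals.

Together these give
$$\overline{\mathbb P}(Y>Cy)\le Ce^{-cy},\tag{16}$$
with constants independent of $\nu$ and $\rho$.

*Smallness in probability.* Fix $\delta\in(0,\frac12)$. During some part of $(-\tau-\delta,-\tau)$, a parent moves inside $(-b,b)$. By the hypothesis on $g$, this interval almost surely contains a rational time at which the covector $(a_{ji}g'(\theta_j))_j$ is nonzero. With probability $1-\delta$, such a time can be found in a fixed finite set.

Apply Proposition 3.3(b) at the times in this set. On the source, $v(t)=(DF_{t,0})^{-1}v(0)$ with $|v(0)|=1$. So on bounded intervals $J$ has a random modulus of continuity that does not depend on $T$. We can therefore choose $\beta,\rho>0$ so that, outside an event of $\overline{\mathbb P}$-probability $4\delta$:

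- $|J|\ge\beta$ on some interval of length $\beta$ inside $[-\tau-\delta,-\tau]$;
- $\tau-\tau_\rho\le\delta$.

Condition on such a source trajectory and let $\nu\to\infty$. Three events then have probability tending uniformly to 1. By (F3), the relay stays in $\mathcal Q$ during one of the roughly $\nu\beta$ unit intervals on which $|J|\ge\beta$. The event in (11), with $\eta=\nu^{-3}$, occurs for none of them. And the product of the $S_k$ between times $-\nu(\tau+\delta)$ and $-n$ is at most $e^{C\delta\nu}$.

On their intersection, $Y\le C\delta$ for large $\nu$. Thus $\limsup_\nu\overline{\mathbb P}(Y>C\delta)\le4\delta$. With (16) this gives
$$\limsup_{\nu\to\infty}\overline{\mathbb E}Y\le C\delta\log(1/\delta).$$
Substituting in (15) and letting $\delta\to0$ completes the proof of Theorem 3. $\square$

## 6. An example with a shared stimulus

The model of [1] allows two oscillators to receive the same stimulus. In that generality, neither Theorem 1 nor Observation 3 of [1] holds.

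Take any source and one of its sites $j$. Let $j$ feed two relays with equal frequencies, couplings and amplitudes. Drive both by one Brownian motion, independent of the source. Let them feed a third relay $i$ with couplings $a$ and $-a$, and give $i$ an independent stimulus of positive amplitude.

**Proposition 6.1.** *For every stationary measure of this network, $\mu_{W,i}$ is almost surely a point mass.*

**Proof:** Start the network at time $-T$. The twin relays solve the same one-oscillator equation. Lemma 2.2, with $I=\tilde I$, therefore gives
$$\mathbb E\sup_{[k,k+1]}|I_i|^p\le Ce^{-c(T-|k|)}$$
in each trial. Now apply Lemma 2.2 to site $i$ in two trials. The right side tends to $0$ as $T\to\infty$, so $D_i=0$ in the notation of Sect. 4.1. Hence two independent samples from $\mu_{W,i}$ coincide almost surely. $\square$

## Conclusions

For the model (1), with independent stimuli at all sites and an unreliable module present, we have found the following limits on attenuation.

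1. *Unreliability cannot be removed.* Every downstream site has finite entropy, whatever the architecture.

2. *In an acyclic network fed by a source, the strongest path sets the entropy.* With bounded in-degrees and controlled parameters, the error is at most a constant per layer.

3. *Interference follows a two-thirds power law.* For a relay fed directly by a source through pulses with no flat part, the source enters the leading term only through the mean time since the last pulse.

Independence of the stimuli cannot simply be dropped, as Sect. 6 shows. Our proofs do not cover oscillators with no stimulus at all, which appear in the simulations of [1]. We also do not know whether, in the lower bound of Theorem 2, the depth can be replaced by the length of the strongest path.
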